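# Breadth-First Numbering and Sparse Automata Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the breadth-first renumbering of states contributes to $\mathrm{LZA}_S$, the Lempel-Ziv automaton compressor of Mohri, Riley and Suresh. We study random $n$-state automata over a fixed alphabet whose states form hidden classes of comparable size. The classes are joined, with comparable probabilities of at most $1/2$, along a strongly connected skeleton of bounded degree. If the expected out-degree grows faster than $\log n$, we show that $\mathrm{LZA}_S$ attains the entropy up to a factor $1+o(1)$, however many classes there are. Without renumbering, the same algorithm can lose a constant factor. We compute this factor for polynomial class sizes and densities, outside a discrete set of exponent ratios. Finally, we give an almost-linear-time randomized compressor for arbitrary automata with at least $n^{1+\epsilon}$ transitions. Its expected length exceeds that of the best description by blocks of overlap $n^{o(1)}$ by at most $o(\log n)$ bits per transition.

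## 1 Introduction

The automata used in speech and language processing are large and sparse. A state is typically connected to a small fraction of the other states, and the names of its destinations account for much of the storage. What these names cost depends on how the states are numbered.

Sequences come with an order, and Lempel-Ziv coding uses it to reach the entropy of any stationary ergodic source [7, 17]. For automata, an order must be chosen. Mohri, Riley and Suresh [15] gave two Lempel-Ziv schemes. The first, LZA, keeps the input numbering. The second, $\mathrm{LZA}_S$, renumbers the states in breadth-first search (BFS) order and stores the automaton up to isomorphism. Their analysis measures redundancy against $n^2$. It does not separate the two schemes, and it gives no guarantee relative to the entropy when the entropy is much smaller than $n^2$.

It is natural to ask how much the renumbering is worth. A numbering carries at most $n\log n$ bits, so one might expect the gain to be negligible once states have many more than $\log n$ transitions. We show that it can be most of the file. BFS gathers states with the same hidden role into a few intervals, and the difference coding in $\mathrm{LZA}_S$ takes full advantage of this.

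Optimal compression was studied for Erdős-Rényi structures in [6] and for stochastic block models in [1, 13]. The closest universal result is that of Bhatt, Wang, Wang and Wang [4]. It covers undirected block models over a wider range of degrees than ours, but with a bounded number of classes. In that setting the classes do not affect the leading term of the entropy of a sparse graph. Delgosha and Anantharam treat graphs with a local weak limit [8] and graphs drawn from a fixed sparse graphon [9]. We know of no earlier efficient universal scheme proved optimal when polynomially many hidden classes change the leading term.

BFS numbering was used empirically for web graphs in [2], and it has a guarantee for the different objective of bandwidth [12]. The problem of finding the best numbering for gap coding was posed in [5] and shown to be NP-hard in [10]. Heuristics for describing a graph by blocks appear in [14, 16].

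We prove three results, all for a fixed alphabet.

(i) On balanced block models with a strongly connected skeleton of bounded degree, transition probabilities at most $1/2$, and out-degree much larger than $\log n$, $\mathrm{LZA}_S$ attains the entropy (Theorem 8).

(ii) On such models with classes of size $n^{\sigma}$ and density $n^{-\alpha}$, where $0<\alpha<\sigma$ and $\sigma/\alpha$ is not an integer, LZA exceeds the entropy by the factor $1+(1-\sigma)/(\alpha\lceil\sigma/\alpha\rceil)$. At constant density the factor is $1/\sigma$ (Theorem 9).

(iii) Replacing the single search by many short random walks gives a guarantee for every automaton, against all partitions into blocks of limited overlap. It implies optimality on sparse block models of polynomial degree with background noise, overlapping classes and unequal sizes (Theorem 11).

Section 2 describes the BFS order, and Section 3 the probabilistic model. Section 4 analyzes LZA and $\mathrm{LZA}_S$. Section 5 treats arbitrary automata. The proofs are in the appendices.

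## 2 Finite Automata and Breadth-First Order

An automaton $A$ has states $Q=\{1,\dots,n\}$, an alphabet $\Sigma$ of fixed size $m$, an initial state $q_0$, and transitions $E\subseteq Q\times\Sigma\times Q$. Directed graphs are the case $m=1$. The initial and final states take $O(n)$ bits to store, and we ignore this cost. Logarithms are to base 2.

A *symbol* is a pair (destination, label). The *row* of a state lists the symbols of its transitions, sorted by destination and then by label.

BFS starts at $q_0$, visits states in order of discovery, and scans each row in sorted order. If its queue empties, it restarts at the smallest undiscovered state. We write $\preceq$ for the visiting order. An *interval* of states is a set that is consecutive in this order.

Suppose that all states are reachable from $q_0$. Let $\pi(v)$ be the state that discovers $v$, and set $\pi(q_0)=q_0$. Then

$$
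v\preceq v'\ \Rightarrow\ \pi(v)\preceq\pi(v'),\qquad\qquad (u,a,v)\in E\ \Rightarrow\ \pi(v)\preceq u. \tag{1}
$$

Let $\mathrm{In}_r(v)$ be the set of states with a path of exactly $r$ transitions to $v$.

**Lemma 1 (Appendix A).** *Suppose that all states are reachable, and that $\mathrm{In}_r(v)$ is the same for all $v$ in a set $X$. Then $X$ is covered by at most two intervals, each consisting of states reachable from a single state in at most $r$ steps.*

The reason is that $\pi^r(v)$ is either $q_0$ or the first element of $\mathrm{In}_r(v)$. The shingle ordering of [5] sorts vertices by their first neighbor in a random order. BFS performs a similar sort with respect to its own order, for all path lengths at once.

## 3 Random automata with a hidden skeleton

### 3.1 Probabilistic model

Fix a constant $\kappa\ge2$. A *skeleton* is a strongly connected automaton with at least one transition, in which every state has at most $\kappa$ incoming and $\kappa$ outgoing transitions. We call its states *classes*. A *skeleton model* with parameters $(s,p)$ generates an automaton as follows.

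1. Each class $c$ is a set of states with $s\le|c|\le\kappa s$. There are $n$ states in all, and one of them is initial.
2. Each skeleton transition $e=(c,a,c')$ has a probability $p_e$ with $p\le p_e\le\min(\kappa p,1/2)$. Each transition $(q,a,q')$ with $q\in c$ and $q'\in c'$ is present with probability $p_e$, independently. There are no other transitions.
3. The states are numbered by an independent uniform permutation.

Isomorphic automata are thus equally likely, as required in [15]. One class gives an Erdős-Rényi automaton. In general there are $\Theta(n/s)$ classes, and the skeleton may be a cycle, a grid or an expander. The compressor is told nothing about the model.

Put $d=sp$, so that expected out-degrees are $\Theta(d)$. In Sections 3 and 4 we consider an arbitrary sequence of skeleton models with $n\to\infty$ and

$$
d/\log n\to\infty. \tag{2}
$$

Implied constants may depend on $\kappa$ and $m$.

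**Lemma 2 (Appendix B).** *There is a number $\beta$ with $\log\beta=O(\log s/\log d)$ such that the following holds with probability at least $1-n^{-3}$ for large $n$. All states are reachable, every row has at most $\Delta=2\kappa^3d$ symbols, and every class is covered by two intervals of length at most $\beta s$.*

In particular $\beta=s^{o(1)}$. A class that was scattered among $n$ positions is confined by BFS to $s^{1+o(1)}$ positions.

### 3.2 Entropy and coding schemes

Let $h$ be the binary entropy function. Before the states are numbered, the transitions have entropy

$$
H=\sum_{e=(c,a,c')}|c|\,|c'|\,h(p_e)=\Theta\!\left(nd\log\frac1p\right).
$$

If $p\to0$, then

$$
H=(1+o(1))\,\mathbb E|E|\,\log\frac1p. \tag{3}
$$

The entropy of the numbered automaton lies between $H$ and $H+\log n!$. The entropy of its isomorphism class is smaller by at most $\log n!$. By (2), both are $(1+o(1))H$. Hence any prefix code for either object has expected length at least $(1-o(1))H$.

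We call a scheme *optimal* if its expected length is $(1+o(1))H$. This is the criterion of [4].

## 4 Algorithms for automaton compression

### 4.1 Coding the differences

The Elias-delta code [11], applied to $x+1$, represents an integer $x\ge0$ with at least $\log(x+1)$ bits and at most

$$
\theta(x)=\log(x+1)+2\log(\log(x+1)+1)+1
$$

bits. The routine Difference-Encode of [15] sorts a multiset of nonnegative integers and codes the successive differences in this way, starting from $0$. We need a bound that reflects clustering.

**Lemma 3 (Appendix C).** *Let a multiset of integers in $[0,x_{\max}]$ be split into groups. Suppose that group $j$ has $k_j$ members and is covered by $\nu_j$ intervals of total length at most $W_j$. For any $y_j\ge1$, Difference-Encode uses at most*

$$
\sum_j\left(k_j\,\theta(y_j)+\frac{6W_j}{y_j}+\nu_j\,\theta(x_{\max})\right)
$$

*bits.*

The groups occur only in the analysis. Lemmas 2 and 3 already give a guarantee for plain adjacency lists.

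**Theorem 4 (Appendix C).** *Assume (2) and $p\to0$. Renumber the states in BFS order. For each row, write its length, its labels, and its destinations under Difference-Encode. This scheme is optimal.*

Any renumbering rule yields a code for the isomorphism class. So on these models no rule, however expensive, is asymptotically better than BFS for difference coding.

### 4.2 LZA and $\mathrm{LZA}_S$

We restate the algorithms of [15]. That paper does not specify how BFS breaks ties or how the end of a row is handled. We use the rule of Section 2 and the usual LZ78 convention.

> **Algorithm LZA**
>
> **Input:** An automaton. **Output:** A code for its transitions.
>
> 1. Start with a dictionary containing the empty word, with index $0$.
> 2. For each state, in BFS order:
>    - Cut its row into *phrases*. The next phrase is the shortest remaining prefix that is not in the dictionary, and it is added with the next free index. If the row runs out first, the remainder is the last phrase and is not added again.
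>    - Split each phrase into its last symbol, the *literal*, and the index of the rest, the *pointer*.
>    - Write the length of the row in a field of $\lceil\log(nm+1)\rceil$ bits. Apply Difference-Encode to the pointers, and separately to the destinations of the literals. Write the labels of the literals.

The decoder reads pointers until they account for the length of the row. It recovers the row as the union of the dictionary words and the literals, and parses it to update the dictionary.

The scheme $\mathrm{LZA}_S$ first renumbers the states in BFS order. It removes the transition that discovers each state and codes these separately, in $O(n\log n)$ bits. It then runs step 2 on the remaining rows. Both schemes take near-linear time. We write $l_{\mathrm{LZA}}$ and $l_{\mathrm{LZA}_S}$ for their output lengths.

### 4.3 Proof of optimality

Under $\mathrm{LZA}_S$, Lemmas 2 and 3 show that a literal costs at most about $\log(1/p)$ bits, and a pointer at most about $\log s$ bits. We first bound the number $N$ of phrases. The argument is a form of Ziv's inequality [7], which is also the tool used in [15].

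**Lemma 5 (Appendix D).** *For both algorithms, $\mathbb E N\le(1+o(1))H/\log s$.*

These bounds suffice when $\log(1/p)/\log s$ tends to $0$ or $1$. In between they lose a constant factor. A pointer to a word of length $j$ must then cost only $j\log(1/p)$ bits, which can be well below $\log s$.

The saving comes from the time at which entries are created. We show that a typical word of length $j$ is created by one of roughly the first $p^{-j}$ states of a class, and that these states lie in a few short intervals. The indices of such words therefore cluster.

Let $c[i]$ be the set of the first $i$ visited states of class $c$, or all of $c$ if $i\ge|c|$.

**Lemma 6 (Appendix E).** *Suppose that $\log s=O(\log d)$. For each class $c$ and each $i\ge1$, with probability $1-o(1)$, the set $c[i]$ is covered by $O(1)$ intervals of total length $O(i\log s)$. The bounds are uniform in $c$ and $i$.*

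A symbol is *possible* for $c$ if it can occur in a row of class $c$. There are at most $\kappa^2s$ such symbols. The *range* of a word consists of all symbols from its first to its last, in the order used by the algorithm. Put $g=\log\log s$. A word is *$c$-compact* if all its symbols are possible for $c$ and its range contains at most $g/p$ symbols possible for $c$.

**Lemma 7 (Appendix F).** *Suppose that $\log(1/p)/\log s\to\gamma\in(0,1)$, and fix $j\ge1$. There is an integer $i_j=p^{-j}(\log s)^{O(1)}$ with the following property under both algorithms. For each class $c$, with probability $1-o(1)$ uniformly in $c$, no state of $c\setminus c[i_j]$ creates a $c$-compact entry of length $j$.*

These lemmas give the main result.

**Theorem 8 (Appendix G).** *For every sequence of skeleton models satisfying (2),*

$$
\mathbb E\,l_{\mathrm{LZA}_S}=(1+o(1))\,H .
$$

Condition (2) cannot be dropped. If $p=1/2$ and $d=\Theta(\log n)$, the isomorphism class has entropy $O(n\log n)$. The row lengths occupy at least $n\log n$ bits where $O(n\log\log n)$ would do, so $\mathrm{LZA}_S$ exceeds that entropy by a constant factor.

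### 4.4 Comparison

LZA visits the states in the same order as $\mathrm{LZA}_S$, so its pointers cluster equally well. Its literals do not, and each one costs about $\log(n/s)$ extra bits.

**Theorem 9 (Appendix H).** *Let $s=n^{\sigma+o(1)}$ and $p=n^{-\alpha+o(1)}$, where $0\le\alpha<\sigma\le1$. Then*

$$
\frac{\mathbb E\,l_{\mathrm{LZA}}}{H}\ \longrightarrow\
\begin{cases}
1/\sigma & \text{if }\alpha=0,\\[4pt]
1+\dfrac{1-\sigma}{\alpha\lceil\sigma/\alpha\rceil} & \text{if }\alpha>0\text{ and }\sigma/\alpha\text{ is not an integer.}
\end{cases}
$$

For example, take $\sqrt n$ classes and $p=1/2$. Renumbering then halves the output and saves $\Theta(n^{3/2})$ bits. The saving remains even if the original numbering is appended to the file.

## 5 Algorithm for arbitrary automata

A single search is fragile. If we add transitions from $q_0$ to every state, the BFS order after $q_0$ is just the input order. A similar effect of high-degree vertices was suggested by experiments in [10]. We now keep the dictionary and the difference coding, but build the dictionary from many short random walks. No probabilistic model is assumed.

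View $E$ as a bipartite graph between states and symbols, with degree function $\deg$. A partition of $E$ into blocks $E_1,E_2,\dots$ has *overlap $K$* if every state and every symbol is incident to at most $K$ blocks. Let $R_i$ and $C_i$ be the sets of states and symbols incident to $E_i$. Define

$$
B_K(A)=\min\ \sum_i|E_i|\log\frac{|R_i|\,|C_i|}{|E_i|},
$$

where the minimum is over partitions of overlap $K$. Up to $O(1)$ bits per transition, this is the cost of specifying each $E_i$ inside $R_i\times C_i$ when the best rectangles are supplied for free.

Given $1\le K\le n$, set

$$
\Lambda=K\log n,\qquad T=\sqrt{\log n\,\log\Lambda},\qquad \tau=\left\lceil\sqrt{\log n/\log\Lambda}\,\right\rceil,\qquad \Gamma=2^{\lceil CT\rceil},
$$

where $C$ is a sufficiently large constant.

> **Algorithm Walk-Encode**
>
> **Input:** An automaton and the number $K$. **Output:** A code for its transitions.
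>
> 1. For each odd $\ell<2\tau$ and all powers of two $1\le D\le V\le10\Gamma|E|$, repeat $\lceil\Gamma^2|E|/V\rceil$ times:
>    - Draw a state $z$, the *seed*, with probability $\deg(z)/|E|$.
>    - Run $V/D$ independent simple random walks of $\ell$ steps from $z$ in the bipartite graph.
>    - Add to the dictionary the set of endpoints with degree in $[D,2D)$, unless it is empty.
> 2. Write out the dictionary.
> 3. For each state $q$ with a nonempty row:
>    - Call a dictionary set *useful* if it contains at least $\deg(q)/\Gamma$ symbols of the row.
>    - Assign each symbol of the row to a smallest useful set containing it, if there is one.
>    - Name each useful set, and apply Difference-Encode to the ranks within it of its assigned symbols. Write the unassigned symbols directly.

All names and list lengths take $O(\log n)$ bits. Decoding is deterministic and always correct.

**Lemma 10 (Appendix I).** *Let $n$ be large. Let $F\subseteq E$ be nonempty, with $\deg_F(v)\ge\deg(v)/\Lambda$ at every vertex $v$ incident to $F$. Then $F$ has an edge $(q,x)$ such that, with probability at least $1-1/n$, the symbol $x$ lies in a set that is useful for $q$ and has size at most $20\Gamma|F|/\deg(x)$.*

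The proof finds a step at which a walk inside $F$ barely spreads. This idea comes from work on small-set expansion [3].

For random inputs, define a *rectangle model of overlap $K$* as follows. There are rectangles $R_i\times C_i$ with probabilities $p_i$, and each state and each symbol belongs to at most $K$ of them. Transitions are independent. The probability of a transition is the largest $p_i$ among the rectangles containing it, or zero if there is none.

**Theorem 11 (Appendix J).** *For large $n$ and every automaton $A$, Walk-Encode has expected running time $(n+|E|)2^{O(T)}$ and expected output length at most*

$$
B_K(A)+O(T|E|)+n\,2^{O(T)} .
$$

*In particular, let $K=n^{o(1)}$, so that $T=o(\log n)$, and fix $\epsilon>0$. On rectangle models of overlap $K$ with $\mathbb E|E|\ge n^{1+\epsilon}$ and entropy at least $\epsilon\,\mathbb E|E|\log n$, the expected length is $1+o(1)$ times the entropy.*

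The entropy condition holds whenever all $p_i\le n^{-\epsilon}$. The bound does not depend on the numbering, so the rectangles may be hidden. The directed planted partition model has overlap 2, for any number of communities of any sizes: take one rectangle for each community and one for the lower background density.

## A Proof of Lemma 1

Applying (1) along a path gives $\pi^r(v)\preceq u$ for every $u\in\mathrm{In}_r(v)$. If $\pi^r(v)\ne q_0$, each application of $\pi$ follows a transition backwards, so $\pi^r(v)\in\mathrm{In}_r(v)$. It is then the first element of that set.

Hence $\pi^r$ takes at most two values on $X$. Since $\pi^r$ is nondecreasing, the preimage of a state $u$ is an interval. All its members are reachable from $u$ in at most $r$ steps. ∎

## B Proof of Lemma 2

Let $\mathcal G$ be the event that every row has at most $\Delta$ symbols and that, for every skeleton transition $(c,a,c')$, the following hold.

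- **(G1)** Every $X\subseteq c$ has at least $\min(|X|d,s)/8$ successors in $c'$. Every $X\subseteq c'$ has at least that many predecessors in $c$.
- **(G2)** Any sets $X\subseteq c$ and $Y\subseteq c'$ of size at least $s/8$ are joined by a transition.

This event does not depend on the numbering.

A row has mean length at most $\kappa^3d$, so it exceeds $\Delta$ with probability $e^{-\Omega(d)}$.

For (G1), first let $|X|=x\le1/p$. The states of $c'$ are successors of $X$ independently, each with probability at least $xp/2$. By the Chernoff bound, there are fewer than $xd/4$ successors with probability at most $e^{-xd/16}$. There are at most $n^x$ choices of $X$. A larger set contains a subset of size $\lfloor1/p\rfloor\ge1/(2p)$, which gives it $s/8$ successors. Predecessors are handled in the same way.

For (G2), each of at most $4^{\kappa s}$ pairs fails with probability at most $e^{-ds/64}$. There are at most $\kappa n$ skeleton transitions. A union bound and (2) give $\Pr(\mathcal G)\ge1-n^{-3}$.

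Assume $\mathcal G$. Put $t=\lceil\log s/\log(d/8)\rceil$ and $r=2t+1$. Consider a skeleton path of length at least $r$ from $c$ to $c'$, and states $u\in c$ and $v\in c'$. Expand forwards from $u$ and backwards from $v$ by (G1), each for at least $t$ steps, and join the resulting sets by (G2). This gives a path of the same length from $u$ to $v$.

Consequently all states are reachable, and $\mathrm{In}_r(v)$ depends only on the class of $v$. A state reaches at most $\kappa^{r+1}$ classes within $r$ steps. Lemma 1 now gives the claim with $\beta=\kappa^{r+2}$. ∎

The schemes of Section 4 always use $O(n^2\log n)$ bits. The complement of $\mathcal G$ therefore contributes $o(1)$ to their expected lengths, and we ignore this contribution below.

## C Proofs of Lemma 3 and Theorem 4

The function $\theta$ is increasing and concave, and $\theta'(y)\le6/y$. Hence $\theta(x)\le\theta(y)+6x/y$ for all $x\ge0$.

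We may assume that the intervals of each group are disjoint. The first member of a group in each of its intervals costs at most $\theta(x_{\max})$. For any other member, the coded difference is at most its distance from the previous member of the same group. In group $j$ these distances sum to at most $W_j$. This proves Lemma 3. ∎

For Theorem 4, assume $\mathcal G$. The destinations of a row lie in $2\kappa$ intervals of total length at most $2\kappa\beta s$. Apply Lemma 3 with $y=2\kappa\beta/p$. The row costs $\theta(y)+O(1)$ bits per transition, plus $O(d+\log n)$ bits.

Since $\log s=\log d+\log(1/p)$, we have

$$
\log\beta=O\!\left(1+\frac{\log(1/p)}{\log d}\right)=o\!\left(\log\frac1p\right).
$$

Thus $\theta(y)=(1+o(1))\log(1/p)$, and (3) completes the proof. ∎

## D Proof of Lemma 5

Fix an outcome, and with it the order in which the algorithm sorts symbols. For this fixed order, let $P_c(w)$ be the probability that a fresh row of class $c$ agrees with the word $w$ throughout the range of $w$. Let $P(A)$ be the probability of the transitions of $A$ before numbering.

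Since every $p_e\le1/2$, removing transitions cannot decrease $P(A)$. The phrases of a row have disjoint ranges. So for both algorithms

$$
P(A)\le\prod_{\text{phrases }w}P_{c(w)}(w),
$$

where $c(w)$ is the class of the row containing the phrase.

Call a pair $(c,w)$ *likely* if $P_c(w)\ge(\log s)^3/s$. Its word has length at most $\log s$, because $P_c(w)\le2^{-|w|}$. For a given class, first symbol and length, different words describe disjoint events, of total probability at most $\kappa p$. There are at most $\kappa n$ choices of a class together with a symbol possible for it. So the number of likely pairs is at most

$$
\kappa n\cdot\log s\cdot\frac{\kappa ps}{(\log s)^3}=\frac{\kappa^2nd}{(\log s)^2}.
$$

Apart from at most one per row, the phrases are distinct. Therefore

$$
N\le n+\frac{\kappa^2nd}{(\log s)^2}+\frac{\log(1/P(A))}{\log s-3\log\log s}.
$$

The first two terms are $o(H/\log s)$, and $\mathbb E\log(1/P(A))=H$. ∎

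## E Proof of Lemma 6

Here and in Appendix F we first reveal the numbering, and then reveal the rows as they are visited. Given the past, the next row has the distribution prescribed for its class.

Assume $\mathcal G$. If $i>s/8$, Lemma 2 suffices, since now $\beta=O(1)$. For $i\le s/8$, put $i'=\lceil8i/d\rceil$. We claim that

$$
c[i]\subseteq\{q_0\}\cup\bigcup_{c'}\pi^{-1}(c'[i']), \tag{4}
$$

where $c'$ ranges over the at most $\kappa$ classes with a skeleton transition into $c$.

Indeed, let $v\in c\setminus\{q_0\}$ have $\pi(v)\in c'\setminus c'[i']$. By (1), every successor $w$ of $c'[i']$ satisfies $\pi(w)\prec\pi(v)$, and so precedes $v$. By (G1), at least $i$ of these successors lie in $c$. Hence $v\notin c[i]$.

Suppose that $i>d/8$, so that $i'\le16i/d$. The preimage under $\pi$ of an interval $I$ is an interval of length at most $\Delta|I|+1$. Thus (4) reduces the lemma for $(c,i)$ to at most $\kappa$ instances $(c',i')$, at the cost of constant factors. Since $d\ge s^{\Omega(1)}$, a bounded number of reductions leads to the case $i\le d/8$.

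In that case $i'=1$. Let $f$ be the first visited state of $c'$, and put $k=\lceil i\log s\rceil$. It suffices to show that, with probability $1-o(1)$, every member of $c[i]$ discovered by $f$ is among the first $k$ states that $f$ discovers. Those states form an interval. The claim is trivial if $f$ has at most $k$ destinations.

As a set of unnumbered states, the destinations of $f$ are independent of the numbering. Condition on this set alone. We need only consider sets in which a fraction at least $1/(16\kappa^3)$ lies in $c$, since this holds on $\mathcal G$. The number of states of $c$ among the $k$ lowest-numbered destinations is then hypergeometric, with mean $\mu\ge k/(16\kappa^3)$ and variance at most $\mu$. By Chebyshev's inequality it is at least $i$ with probability $1-o(1)$.

Any state that $f$ discovers later in its scan follows these $i$ states in BFS order, and so is not in $c[i]$. A union bound over the $O(1)$ instances completes the proof. ∎

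## F Proof of Lemma 7

Put

$$
b=\left\lceil\frac{(\log s)^2}{p}\right\rceil,\qquad \rho=\tfrac12\,p^je^{-6\kappa g},\qquad i_j=b+j\left\lceil\frac{(\log s)^2}{\rho}\right\rceil .
$$

Then $i_j=p^{-j}(\log s)^{O(1)}$. We may assume $i_j<|c|$. We show that, with probability $1-o(1)$, every $c$-compact word of length $j$ is in the dictionary once $c[i_j]$ has been processed.

After $b$ rows of class $c$, all their possible destinations have been discovered, except with probability at most $\kappa^2se^{-(\log s)^2}$. Assume that they have. Under either algorithm, the order of the set $\Omega$ of symbols possible for $c$ is then determined. No transition is removed from a later row of $c$.

Fix a $c$-compact word $w$ of length $j$, with first symbol $x$. Consider a later row of $c$, conditioned on the past, and reveal it along $\Omega$. Say that the parser is *idle* at $z\in\Omega$ if it has no unfinished phrase after reading the part of the row before $z$. This depends only on that part of the row.

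Let $Y$ consist of the $\lceil g/p\rceil$ elements of $\Omega$ just before $x$, or of all elements before $x$ if there are fewer.

**Claim.** *With probability at least $1/2$, the parser is idle somewhere in $Y\cup\{x\}$.*

This is clear if $Y\cup\{x\}$ contains the first element of $\Omega$. Otherwise put $L=\lfloor1/\gamma\rfloor+1$. The row has at least $L$ symbols in $Y$ with probability $1-o(1)$, since their expected number is at least $g$.

Suppose that it does, and that the parser is never idle in $Y\cup\{x\}$. Then a phrase begun before $Y$ is still unfinished at $x$. The part read so far is a dictionary word, and hence a consecutive run in an earlier parsed row. So the first $L$ symbols of the current row in $Y$ are exactly the first $L$ symbols at or after $\min Y$ in that earlier row.

At most $\kappa^3s$ states can have a symbol of $\Omega$ in their rows. Each earlier row supplies at most one candidate list, determined by the past. The probability of a match is therefore at most $\kappa^3s(\kappa p)^L$, which is $o(1)$ because $L\gamma>1$. This proves the claim.

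Stop at the first idle position in $Y\cup\{x\}$. The row from that position onwards is still unrevealed. Since $1-p_e\ge e^{-2\kappa p}$, with probability at least $p^je^{-6\kappa g}$ it has no further symbol before $x$ and agrees with $w$ on the range of $w$.

Thus each later row of $c$ has conditional probability at least $\rho$ of starting a phrase at $x$ and continuing with $w$. When this happens, the shortest prefix of $w$ missing from the dictionary, if any, is added. After $j$ such events, $w$ is present.

Divide the next $i_j-b$ rows of $c$ into $j$ equal batches. Some batch has no such event with probability at most $je^{-(\log s)^2}$. A union bound over at most $(\kappa^2s)^j$ words completes the proof. ∎

## G Proof of Theorem 8

The lower bound was noted in Section 3.2. For the upper bound, we may pass to a subsequence on which $\log(1/p)/\log s\to\gamma\in[0,1]$.

**Prices.** Suppose that a group of integers coded in one row is covered by $O(1)$ intervals of total length at most $W=dz\,s^{o(1)}$, where $1\le z\le s^{O(1)}$. We then say that its members have *price* $\log z$.

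Apply Lemma 3 with $y=\max(1,(W/d)\log s)$. Each member costs at most its price plus $o(\log s)$. The group costs a further $O(d/\log s+\log n)=o(d)$ bits.

We use $O(1)$ groups per row. Labels cost $O(1)$ per phrase, and row lengths and removed transitions cost $O(n\log n)$ in all. By Lemma 5, the expected output length is at most the expected sum of the prices plus $o(H)$.

Call two classes *related* if they have skeleton transitions into a common class. Each class has at most $\kappa^2$ related classes. On $\mathcal G$, the following prices apply.

- A literal of $\mathrm{LZA}_S$ has price $\log(1/p)$. The destinations of a row lie in $2\kappa$ intervals of length at most $\beta s$.
- A pointer to the empty word has price $0$.
- Under either algorithm, any other pointer has price $\log s$. Its entry was created by a class related to that of the row. These classes lie in $2\kappa^2$ intervals of at most $\beta s$ states. Each such interval creates an interval of at most $\Delta\beta s$ indices.

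It remains to prove that the groups can be chosen so that, for both algorithms,

$$
\mathbb E[\text{sum of pointer prices}]+\mathbb EN\,\log\frac1p\le(1+o(1))H. \tag{5}
$$

**Case $\gamma=0$.** Each phrase contributes at most $(1+o(1))\log s$. Lemma 5 gives (5).

**Case $\gamma=1$.** A nonzero pointer represents at least one transition and has price $(1+o(1))\log(1/p)$. So each phrase contributes at most this much per transition, and (3) gives (5).

**Case $0<\gamma<1$.** Now $H=\Theta(nd\log s)$, so any family of $o(nd)$ pointers in expectation is negligible. By (3), it suffices to give each remaining pointer to a word of length $j$ a price of at most $(1+o(1))j\log(1/p)$. For $j\ge1/\gamma$, the price $\log s$ already does this.

For $1\le j<1/\gamma$, we discard two families of pointers.

First, discard a row if the conclusion of Lemma 7, or that of Lemma 6 with $i=i_j$, fails for a related class and some such $j$. This discards $o(n)$ rows in expectation, each with at most $\Delta$ pointers.

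Second, discard a pointer if the range of its word contains more than $g/p$ symbols possible for some related class. Ranges within a row are disjoint, so this discards at most $\kappa^2\cdot\kappa^2sp/g=o(d)$ pointers per row.

Each remaining word of length $j$ is $c'$-compact for the class $c'$ that created it. By Lemma 7, its creator lies in $c'[i_j]$. By Lemma 6, the indices of these words lie in $O(1)$ intervals of total length

$$
O(\Delta\,i_j\log s)=d\,p^{-j}s^{o(1)} .
$$

Their price is $j\log(1/p)$, as required. ∎

## H Proof of Theorem 9

Let $\Pi$ be the expected number of bits that LZA spends on everything except the destinations of literals. By (5),

$$
\Pi+\mathbb EN\log(1/p)\le(1+o(1))H .
$$

For the reverse inequality, consider a code that knows the model and the classes. It first lists the class of every state, in $O(n\log n)$ bits. It then runs LZA, but replaces each literal destination by its rank among the at most $\kappa^2s$ possible destinations of the row. These ranks have price $\log(1/p)$. The result is a prefix code for the numbered automaton, so its expected length is at least $H$. Hence

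$$
\Pi+\mathbb EN\log(1/p)=(1+o(1))H. \tag{6}
$$

**The cost of literals.** In LZA, literal destinations have price $\log(n/d)$, as they lie in $[1,n]$. We show that this price is tight.

Put $u=n/(d\log^2n)$. Call a transition *crowded* if the number of its destination is at most $u$, or is within $u$ of the number of a different destination in its row. The numbering is independent of the transitions. So on $\mathcal G$ each transition is crowded with probability $O(\Delta u/n)=O(1/\log^2n)$.

If a literal has the same destination as the previous literal in its row, all symbols of its phrase share that destination. Phrases are distinct apart from one per row, so there are at most $n2^m+n$ such literals.

Every other literal that is not crowded costs at least $\log u=\log(n/d)-o(\log s)$ bits. The exceptions affect the total by $O(nd/\log n+n\log n)=o(H)$ in expectation. By Lemma 5, literal destinations therefore cost $\mathbb EN\log(n/d)+o(H)$. Together with (6), this gives

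$$
\mathbb E\,l_{\mathrm{LZA}}=H+\mathbb EN\,\log\frac ns+o(H). \tag{7}
$$

**The number of phrases when $\alpha=0$.** Pointers have price at most $\log s$, so (6) implies $\mathbb EN\ge(1-o(1))H/\log s$. Lemma 5 gives the matching upper bound. By (7), the limiting ratio is $1+(1-\sigma)/\sigma=1/\sigma$.

**The number of phrases when $\alpha>0$.** Put $J=\lceil\sigma/\alpha\rceil$. Since $\sigma/\alpha$ is not an integer, $sp^{J-1}\ge n^{\Omega(1)}$ and $sp^J=o(1)$.

A row of class $c$ has at most $\kappa^2sp/g=o(d)$ phrases that are not $c$-compact. Over all classes, the number of compact words of length less than $J$ is

$$
O\!\left(n(g/p)^{J-2}\right)=O\!\left(\frac{nd\,g^{J-2}}{sp^{J-1}}\right)=o(nd).
$$

So only $o(nd)$ phrases are shorter than $J$, and $N\le|E|/J+o(nd)$.

Conversely, the pointer of a phrase of length $\ell>J$ covers $\ell-J$ runs of $J$ consecutive symbols, each contained in another row. Condition on the numbering and on one row. A given run of that row is contained in another row with probability at most $\kappa^2s(\kappa p)^J=o(1)$. Hence $\mathbb E|E|\le J\,\mathbb EN+o(nd)$.

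Thus $\mathbb EN=(1+o(1))\,\mathbb E|E|/J$. By (3) and (7), the limiting ratio is $1+(1-\sigma)/(\alpha J)$. ∎

## I Proof of Lemma 10

Note that $\log\log n$ and $\tau\log\Lambda$ are $O(T)$, and that $(\log n)/\tau\le T$.

Let $M$ be the transition matrix of the simple random walk on $F$. Choose $(q,x)$ uniformly from $F$, and let $z_t$ be the result of $t$ independent steps of this walk from $q$.

**Choosing the length.** Let $q'$ be a fresh uniform $F$-neighbor of $x$. Then $q',x,q,z_t$ is a Markov chain, and $(q',z_t)$ has the same law as $(q,z_{t+2})$. By the data processing inequality, the mutual informations satisfy $I(z_t;x)\ge I(z_{t+2};q)$. Therefore

$$
\sum_{t=0,2,\dots,2\tau-2}\big(I(z_t;q)-I(z_t;x)\big)\le I(z_0;q)\le\log n .
$$

Fix a $t$ whose term is at most $T$, and write $z=z_t$ and $\ell=t+1$. That term is the expectation of

$$
\xi=\log\frac{M^t(q,z)}{M^\ell(x,z)} .
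$$

Since $\max(-\xi,0)\le2^{-\xi}$ and $\mathbb E\,2^{-\xi}\le1$, we have $\mathbb E\max(\xi,0)\le T+1$. So $\xi\le10(T+1)$ with probability at least $0.9$.

**Choosing the scale.** By reversibility, we may define

$$
\nu(z,x)=\frac{\deg_F(z)}{M^\ell(x,z)}=\frac{\deg_F(x)}{M^\ell(z,x)}\ \ge\ \deg_F(x).
$$

Its expectation is at most $|F|$, so $\nu(z,x)\le10|F|$ with probability at least $0.9$. When this holds, the *type* of $(z,x)$ is the pair $(\nu_0,D)$ of powers of two with

$$
\nu_0\le\nu(z,x)<2\nu_0,\qquad D\le\deg(x)<2D .
$$

There are at most $\lambda=O(\log^2n)$ types.

Given $(z,q)$, the symbol $x$ is a uniform $F$-neighbor of $q$. Call a type *rare* for $(z,q)$ if fewer than $\deg_F(q)/(10\lambda)$ of these neighbors $x'$ give $(z,x')$ that type. The pair $(z,x)$ has a rare type with probability at most $0.1$.

So with probability at least $0.7$, both bounds hold and the type is not rare. By averaging, we can fix an edge $(q,x)$ and a type $(\nu_0,D)$ for which this event occurs with that type with conditional probability at least $1/(2\lambda)$. Let $Z$ be the corresponding set of states $z$. Then

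$$
\frac1{2\lambda}\le\sum_{z\in Z}M^t(q,z)\le2^{10(T+1)}\sum_{z\in Z}M^\ell(x,z)\le\frac{2^{10(T+1)}}{\nu_0}\sum_{z\in Z}\deg(z). \tag{8}
$$

**Finding the set.** Put $V=\Gamma\nu_0$. Then $V\le10\Gamma|F|$ and $V\ge\Gamma D/(2\Lambda)\ge D$, so the algorithm tries $(\ell,D,V)$. By (8), the expected number of its seeds in $Z$ is at least $\Gamma\,2^{-10(T+1)}/(2\lambda)\ge\log^2n$.

Consider the first such seed $z$, and any $F$-neighbor $x'$ of $q$ for which $(z,x')$ has type $(\nu_0,D)$. A step along $F$ is at most $\Lambda$ times less likely in the full graph than in $F$. So a walk from $z$ ends at $x'$ with probability at least

$$
\Lambda^{-\ell}M^\ell(z,x')\ \ge\ \Lambda^{-2\tau}\frac{D}{2\nu_0}.
$$

The $V/D$ walks therefore end at $x'$ at least $\Gamma\Lambda^{-2\tau}/2\ge\log^2n$ times in expectation.

Except with probability $(mn+1)e^{-\log^2n}\le1/n$, such a seed is drawn and its set contains all these symbols $x'$. They include $x$, and there are at least $\deg(q)/(10\lambda\Lambda)\ge\deg(q)/\Gamma$ of them. The set is therefore useful for $q$. Its size is at most $V/D\le20\Gamma|F|/\deg(x)$. ∎

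## J Proof of Theorem 11

**Overhead and time.** Seeds are drawn in proportion to degree, so each walk ends at a given symbol $x$ with probability $\deg(x)/|E|$. Only one value of $D$ admits $x$. For each $\ell$ and $V$, the expected number of sets containing $x$ is at most

$$
\frac{2\Gamma^2|E|}{V}\cdot\frac VD\cdot\frac{2D}{|E|}=4\Gamma^2 .
$$

In expectation, each symbol therefore lies in at most $\Gamma^3$ sets, and each nonempty row has at most $\Gamma^4$ useful sets. The dictionary, the names and the list lengths take $n2^{O(T)}$ bits.

The walks take time $|E|2^{O(T)}$. To find the useful sets and the assignments, we scan for each transition the sets containing its symbol. This takes the same expected time.

**The cost of a transition.** Apply Lemma 3 to the ranks in a set $U$ useful for $q$, with $y=\max(1,\Gamma^4|U|/\deg(q))$. The terms $6|U|/y$ sum to $O(|E|)$ in expectation, and the terms $\theta(x_{\max})$ to $n2^{O(T)}$. Apart from these, a symbol assigned to $U$ costs at most

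$$
\log^+\frac{|U|}{\deg(q)}+O(T),
$$

where $\log^+=\max(\log,0)$. No transition costs more than $O(\log n)$.

Fix a partition attaining $B_K(A)$. Call $(q,x)\in E_i$ *good* if, with probability at least $1-1/n$, the symbol $x$ lies in a set useful for $q$ of size at most $20\Gamma|E_i|/\deg(x)$. Otherwise call it *bad*. This classification does not depend on the random choices.

Start with the bad edges of $E_i$. As long as some incident vertex $v$ has fewer than $\deg(v)/\Lambda$ remaining edges, delete those edges. Nothing remains at the end, since by Lemma 10 a nonempty remainder would contain a good edge. Each vertex meets at most $K$ blocks, so there are at most $2K|E|/\Lambda=2|E|/\log n$ bad edges in all. They cost $O(|E|)$ bits.

A good edge $(q,x)\in E_i$ has expected cost at most $\max(\iota(q,x),0)+O(T)$, where

$$
\iota(q,x)=\log\frac{|E_i|}{\deg_{E_i}(q)\,\deg_{E_i}(x)} .
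$$

For $(q,x)$ uniform in $E_i$,

$$
\mathbb E\,\iota=I(q;x)\le\log\frac{|R_i|\,|C_i|}{|E_i|},\qquad\qquad \mathbb E\max(-\iota,0)\le\mathbb E\,2^{-\iota}\le1 .
$$

Summing over the blocks proves the length bound.

**Rectangle models.** Assign each transition present to a rectangle that determines its probability. This gives a partition of overlap $K$. Put $\mu_i=p_i|R_i||C_i|$. The inequality $y\log(\mu/y)\le y\log K+\mu/K$ gives

$$
B_K(A)\le\sum_i|E_i|\log\frac1{p_i}+|E|\log K+\frac1K\sum_i\mu_i .
$$

The first sum is at most the negative log-probability of $A$. Each pair $(q,x)$ lies in at most $K$ rectangles, so $\sum_i\mu_i\le K\,\mathbb E|E|$. Hence $\mathbb E\,B_K(A)$ exceeds the entropy by at most $(1+\log K)\,\mathbb E|E|$.

Under the hypotheses, this excess and the terms $O(T\,\mathbb E|E|)+n2^{O(T)}$ are all $o(\mathbb E|E|\log n)$, which is negligible compared with the entropy. The source coding theorem gives the matching lower bound. ∎
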